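# Minimax Adaptive Laguerre Deconvolution with Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate the density $f$ of a nonnegative variable $X$ from $n$ copies of $Z=X+Y$. The noise $Y$ is nonnegative, and its law is known only through an auxiliary sample of size $n_0$. For the Laguerre projection estimator with a new empirical penalty, we prove an oracle inequality that holds for every noise distribution and has constant one in front of the bias. It strengthens the oracle inequality of Comte and Mabon (2017). We also determine the minimax risk over Laguerre–Sobolev balls of any index $s>0$, for noise of order $r\ge1$. For $s>1$ it has order $n^{-2s/(2s+2r+1)}+n_0^{-2s/(2s+2r-1)}$, and the second term changes form at $s=1$. Both terms are polynomially smaller than in the earlier bound. The penalized estimator attains the minimax rate without knowledge of $s$ or $r$, and without logarithmic loss.

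**Keywords:** deconvolution, nonnegative random variables, Laguerre basis, unknown operator, oracle inequality, minimax rate, adaptive estimation.

**Mathematics Subject Classification:** primary 62G07; secondary 62C20.

## 1. INTRODUCTION

Suppose that we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where the $X_i$ are i.i.d. with density $f$ and the $Y_i$ are i.i.d. noise variables independent of them. All these variables are nonnegative. The noise distribution is unknown, but an independent sample $Y'_1,\dots,Y'_{n_0}$ from it is available. We wish to estimate $f$ in $\mathbb L^2(\mathbb R^+)$, and to find how the best possible risk depends on $n$ and $n_0$.

On the real line, deconvolution is usually treated by Fourier inversion. Optimal rates for known noise go back to Fan [8], and Neumann [12] quantified the cost of estimating the noise. Adaptive versions of his estimator are due to Comte and Lacour [5] and to Kappus and Mabon [10]. On the circle, Johannes and Schwarz [9] obtained the minimax rates in both sample sizes.

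For nonnegative variables and known noise, Mabon [11] proposed a projection on the first $m$ Laguerre functions. Convolution then becomes a triangular Toeplitz matrix $\mathbf G_m$, as in the regression model of Comte et al. [2]. Dussap [7] extended the method to several dimensions and improved its selection rule in dimension one.

The work closest to ours is that of Comte and Mabon [6], who estimate $\mathbf G_m$ from the auxiliary sample. Their main result, Theorem 4.1, is an oracle inequality for a bounded noise density, with a penalty of order

$$\frac{\log n}{n}\|\mathbf G_m^{-1}\|_{\rm F}^2+\frac{m\log n_0}{n_0}\|\mathbf G_m^{-1}\|_{\rm op}^2. \tag{1.1}$$

On a Laguerre–Sobolev ball of index $s$, for noise of order $r$ and the best deterministic $m$, they obtain the rate

$$n^{-s/(s+2r)}+(n_0/\log n_0)^{-s/(s+2r+1)}. \tag{1.2}$$

They leave lower bounds open. As far as we know, (1.2) is the best rate available for this class of noises.

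Related models give conflicting indications about its optimality. In Laplace deconvolution with Gaussian errors, Vareschi [18] proved that the exponent $s/(s+2r)$ is optimal. For direct observations, however, the variance of the Laguerre density estimator is $O(\sqrt m/n)$ rather than $O(m/n)$ (Comte and Genon-Catalot [4]). It is $O(m^{r+1/2}/n)$ for the $r$th derivative (Comte, Duval and Sacko [3]). Inverting a known Gamma noise of integer shape amounts to differentiation, so [3] anticipates our exponent in $n$ in that case. Sacko [13] recovers the classical deconvolution rates with the Hermite basis and known noise.

We prove three results.

1. An oracle inequality holds with no assumption on the noise (Theorem 4.1). It removes the logarithm from the Frobenius term of (1.1) and the factor $m$ from the second term (Corollary 4.2).
2. The minimax rate is $n^{-2s/(2s+2r+1)}+\psi_{s,r}(n_0)$, with $\psi_{s,r}$ given in (3.2) (Theorem 3.3). Thus neither exponent in (1.2) is optimal.
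3. One data-driven estimator attains this rate for all $s>0$, $r\ge1$ and all pairs $(n,n_0)$ (Corollary 4.3).

The gain has two sources. First, the estimate of $\mathbf G_m$ is an average of commuting contractions. Second, the large norm of $\mathbf G_m^{-1}$ comes from the behavior near the origin, where observations are rare. We therefore work with the second moments of the observations after multiplication by $\mathbf G_m^{-1}$, and evaluate them by Cauchy's formula.

Section 2 defines the estimators. Section 3 contains the risk bounds and the minimax rate, and Section 4 treats model selection. Section 5 collects some remarks. The proofs are in Section 6, and the inequalities they use are recalled in Section 7.

## 2. THE ESTIMATION METHOD

### 2.1. Model and Notation

The samples $(X_i)_{i\le n}$, $(Y_i)_{i\le n}$ and $(Y'_j)_{j\le n_0}$ are independent, and the last two have the same law on $[0,\infty)$. We assume that $f\in\mathbb L^2(\mathbb R^+)$. We denote by $h$ the density of $Z$, and by $g$ that of $Y$ when it exists. Throughout,

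$$N=n\wedge n_0\ge3,\qquad \ell=\log N.$$

Sample averages are written $\widehat{\mathbb E}u(Z)=n^{-1}\sum_iu(Z_i)$ and $\widehat{\mathbb E}u(Y)=n_0^{-1}\sum_ju(Y'_j)$. The Laplace transform is $\mathcal Lu(p)=\int_0^\infty e^{-px}u(x)\,dx$, and we put $F=\mathcal Lf$ and $G(p)=\mathbb Ee^{-pY}$.

The $\mathbb L^2$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. For a vector or matrix $\mathbf A$, we write $\mathbf A^{\otimes2}=\mathbf A\mathbf A^\top$.

### 2.2. Laguerre Functions and Regularity Classes

Let $L_k$ be the Laguerre polynomials. The functions $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, $k\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$. They satisfy $|\varphi_k|\le\varphi_k(0)=\sqrt2$ and

$$-(x\varphi_k')'+x\varphi_k=(2k+1)\varphi_k,\qquad \sum_{k\ge0}\varphi_k(x)z^k=\frac{1+p}{\sqrt2}e^{-xp}, \tag{2.1}$$

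see [15]. Here $|z|<1$, and $p=p(z)=(1+z)/(1-z)$ ranges over the half-plane $\operatorname{Re}p>0$. Hence, for real or complex $u\in\mathbb L^2(\mathbb R^+)$ and $a_k(u)=\int u\varphi_k$,

$$\sum_{k\ge0}a_k(u)z^k=\frac{1+p}{\sqrt2}\mathcal Lu(p). \tag{2.2}$$

We set $\boldsymbol\varphi_m=(\varphi_k)_{k<m}$, $\mathbf a_m=(a_k(f))_{k<m}$ and $f_m=\sum_{k<m}a_k(f)\varphi_k$. For $s,L>0$, the Laguerre–Sobolev ball $W^s(L)$ is the set of densities $f\in\mathbb L^2(\mathbb R^+)$ with $\sum_kk^sa_k(f)^2\le L$. On this ball, $\|f-f_m\|^2\le Lm^{-s}$.

### 2.3. Projection Estimators

For $\phi$ analytic in the unit disc, let $[\phi]_m$ be the vector of its first $m$ Taylor coefficients. Let $\mathbf T_m(\phi)$ be the lower triangular Toeplitz matrix with first column $[\phi]_m$. As in [2, 18], we use the identities

$$\mathbf T_m(\phi_1)\mathbf T_m(\phi_2)=\mathbf T_m(\phi_1\phi_2),\qquad \mathbf T_m(\phi_1)[\phi_2]_m=[\phi_1\phi_2]_m.$$

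In particular, these matrices commute.

For $y\ge0$, put $\mathbf K_m(y)=\mathbf T_m(e^{-yp})$. Since $|e^{-yp}|\le1$ on the disc, Parseval's identity and (2.1) give

$$\|\mathbf K_m(y)\|_{\rm op}\le1,\qquad \boldsymbol\varphi_m(x+y)=\mathbf K_m(y)\boldsymbol\varphi_m(x). \tag{2.3}$$

The matrices $\mathbf G_m=\mathbb E\mathbf K_m(Y)=\mathbf T_m(G(p))$ and $\widehat{\mathbf G}_m=\widehat{\mathbb E}\mathbf K_m(Y)$ are those of [6]. Their diagonal entries, $\mathbb Ee^{-Y}$ and $\widehat{\mathbb E}e^{-Y}$, are positive, so both are invertible. By (2.3), $\mathbb E\boldsymbol\varphi_m(Z)=\mathbf G_m\mathbf a_m$. We therefore define

$$\hat{\mathbf a}_m=(\hat a_k)_{k<m}=\widehat{\mathbf G}_m^{-1}\,\widehat{\mathbb E}\boldsymbol\varphi_m(Z),\qquad \hat f_m=\sum_{k<m}\hat a_k\varphi_k.$$

By triangularity, $\hat a_k$ does not depend on $m>k$.

Let $\tilde f_m$ be obtained from $\hat f_m$ by projecting each coefficient onto $[-\sqrt2,\sqrt2]$. This interval contains every $a_k(f)$, so $\|\tilde f_m-f\|\le\|\hat f_m-f\|$. We put $f_m=\hat f_m=\tilde f_m=0$ for $m=0$.

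## 3. ANALYSIS OF THE $\mathbb L^2$ RISK

### 3.1. Upper Bound in a Fixed Dimension

The contributions of the two samples are described by

$$\begin{aligned}
\boldsymbol\Sigma_{1,m}&=\mathbb E\big(\mathbf G_m^{-1}\boldsymbol\varphi_m(Z)\big)^{\otimes2},& b_{1,m}&=|\mathbf G_m^{-1}\boldsymbol\varphi_m(0)|,\\
\boldsymbol\Sigma_{2,m}&=\mathbb E\big(\mathbf G_m^{-1}\mathbf K_m(Y)\mathbf a_m\big)^{\otimes2},& b_{2,m}&=|\mathbf G_m^{-1}\mathbf a_m|.
\end{aligned}$$

The stability of the inversion is measured by

$$\delta(m)=\frac{\ell\,\|\mathbf U_m\|_{\rm op}}{n_0}+\frac{\ell^2\|\mathbf G_m^{-1}\|_{\rm op}^2}{n_0^2},\qquad \mathbf U_m=\mathbb E\big(\mathbf G_m^{-1}\mathbf K_m(Y)\big)^{\otimes2}.$$

**Proposition 3.1.** *There are numerical constants $c,C>0$ such that, if $1\le m\le N$ and $\delta(m)\le c$, then*

$$\mathbb E\|\tilde f_m-f\|^2\le\|f-f_m\|^2+\frac{4\operatorname{tr}\boldsymbol\Sigma_{1,m}}{n}+\frac{4\operatorname{tr}\boldsymbol\Sigma_{2,m}}{n_0}+\frac CN.$$

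### 3.2. Minimax Rates of Convergence

For real $r\ge1$ and $d>1$, let $\mathcal G_r(d)$ be the set of densities $g$ on $\mathbb R^+$ such that

$$d^{-1}\le|1+p|^r\,|G(p)|\le d\qquad\text{for }\operatorname{Re}p>0. \tag{3.1}$$

Every Gamma density of shape $r$ belongs to such a class, and so does every density for which (1.2) was proved. Indeed, conditions (C1)–(C2) of [6] concern an integer $r$ with $g^{(j)}(0)=0$ for $j\le r-2$ and $g^{(r-1)}(0)\ne0$. They require that $g^{(r)}\in\mathbb L^1$ and that $G$ have no zero in $\operatorname{Re}p\ge0$. Integration by parts gives $p^rG(p)=g^{(r-1)}(0)+\mathcal Lg^{(r)}(p)$. The last term tends to zero as $|p|\to\infty$ in this half-plane, and (3.1) follows by compactness.

Define

$$\Lambda(x)=1+\int_1^xu^{-s}\,du\quad(x\ge1),\qquad V_1(m)=m^{r+1/2},\qquad V_2(m)=m^{r-1/2}\Lambda(\sqrt m).$$

**Proposition 3.2.** *There are $\eta=\eta(s,r)>0$ and $C=C(s,L,r,d)$ such that, for $f\in W^s(L)$, $g\in\mathcal G_r(d)$, $m\ge1$ and $i=1,2$,*

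$$\operatorname{tr}\boldsymbol\Sigma_{i,m}+b_{i,m}\le CV_i(m),\qquad \|\boldsymbol\Sigma_{i,m}\|_{\rm op}\le Cm^{-\eta}V_i(m),$$

$$\|\mathbf U_m\|_{\rm op}+\|\mathbf G_m^{-1}\|_{\rm op}\le Cm^r.$$

The corresponding variance orders in [6] are $m^{2r}$ and $m^{2r+1}\log m$. Balancing $V_1(m)/n$ and $V_2(m)/n_0$ against $m^{-s}$ leads to

$$\Psi(n,n_0)=n^{-\frac{2s}{2s+2r+1}}+\psi_{s,r}(n_0),\qquad
\psi_{s,r}(n_0)=\begin{cases}n_0^{-2s/(s+2r)},&0<s<1,\\ (\log n_0/n_0)^{2/(2r+1)},&s=1,\\ n_0^{-2s/(2s+2r-1)},&s>1.\end{cases} \tag{3.2}$$

**Theorem 3.3.** *Let $s,L>0$, $r\ge1$ and $d>1$. There are $c,C>0$, depending only on these parameters, such that for all $n,n_0\ge3$,*

$$c\,\Psi(n,n_0)\le\inf_T\ \sup_{f\in W^s(L),\ g\in\mathcal G_r(d)}\mathbb E\|T-f\|^2\le C\,\Psi(n,n_0).$$

*The infimum is over all estimators based on the two samples.*

The proof shows that the first term of $\Psi$ is unavoidable even when $g$ is a known Gamma density. The second is unavoidable even when $h$ is known.

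For example, if $s=r=2$ and $n_0=n$, the minimax rate is $n^{-4/9}$, whereas (1.2) gives $(n/\log n)^{-2/7}$. For $s>1$, the auxiliary sample has no effect on the rate exactly when $n_0$ is at least of order $n^{(2s+2r-1)/(2s+2r+1)}$, which is $o(n)$.

### 3.3. Comparison with the Fourier Setting

For periodic Sobolev classes, with $s>1/2$ and $r>1$, the minimax rate is $n^{-2s/(2s+2r+1)}+n_0^{-\min(s/r,1)}$ [9, Propositions 2.6 and 2.8]. The first term agrees with ours. Our second term is polynomially larger and is never parametric.

The difference comes from the boundary. A density in $W^s(L)$ need not vanish at zero, so its transform may decay like $1/|p|$ however large $s$ is. Errors in the estimation of $G$ then matter over a whole band of frequencies. For $s\le1$ the densities of the ball are not uniformly bounded near zero, which accounts for the change of regime.

## 4. MODEL SELECTION AND ADAPTIVE RATES

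For a positive semidefinite matrix $\mathbf S$, let $q(\mathbf S)=\operatorname{tr}\mathbf S+\ell\|\mathbf S\|_{\rm op}$. A combination of this form is used for a known operator in [2]. Our deterministic penalty is

$$\operatorname{pen}(m)=\frac{q(\boldsymbol\Sigma_{1,m})}{n}+\frac{\ell^2b_{1,m}^2}{n^2}+\frac{q(\boldsymbol\Sigma_{2,m})}{n_0}+\frac{\ell^2b_{2,m}^2}{n_0^2}.$$

Define $\widehat{\operatorname{pen}}(m)$ and $\hat\delta(m)$ by substituting $\widehat{\mathbb E}$, $\widehat{\mathbf G}_m$, $\hat{\mathbf a}_m$ for $\mathbb E$, $\mathbf G_m$, $\mathbf a_m$ in the definitions of $\operatorname{pen}(m)$ and $\delta(m)$. All four quantities are zero for $m=0$. For $\kappa>0$, set

$$\mathcal M=\{0\le m\le N:\delta(m)\le\kappa^{-2}\},\qquad \widehat{\mathcal M}=\{0\le m\le N:\hat\delta(m)\le\kappa^{-1}\},$$

and let $\hat m$ be the smallest minimizer over $\widehat{\mathcal M}$ of

$$-\|\hat f_m\|^2+\kappa\,\widehat{\operatorname{pen}}(m).$$

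This rule depends only on the data and on $\kappa$.

**Theorem 4.1.** *There are numerical constants $\kappa_0$ and $C$ with the following property. For every $\kappa\ge\kappa_0$, every density $f\in\mathbb L^2(\mathbb R^+)$ and every noise distribution on $[0,\infty)$,*

$$\mathbb E\|\tilde f_{\hat m}-f\|^2\le\min_{m\in\mathcal M}\big\{\|f-f_m\|^2+\kappa^2\operatorname{pen}(m)\big\}+\frac CN.$$

To compare with [6], we express this bound through norms of $\mathbf G_m^{-1}$. Let $\tau_m=\mathbb E|\boldsymbol\varphi_m(Z)|^2\le2m$.

**Corollary 4.2.** *If in addition $h$ is bounded, then for every $1\le m\le N$,*

$$\begin{aligned}\mathbb E\|\tilde f_{\hat m}-f\|^2\le{}&\|f-f_m\|^2+\frac{\kappa^2}{n}\Big(\tau_m\|\mathbf G_m^{-1}\|_{\rm op}^2\wedge\|h\|_\infty\|\mathbf G_m^{-1}\|_{\rm F}^2\Big)\\&+3\kappa^2\ell\,\|\mathbf G_m^{-1}\|_{\rm op}^2\Big(\frac{\|h\|_\infty+m\ell/n}{n}+\frac{\|f_m\|^2}{n_0}\Big)+\frac CN.\end{aligned}$$

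The models of [6] satisfy $m\le N$ and $m\ell/n=O(1)$. Moreover, $\|f_m\|^2\le\|f\|^2\wedge2m$. Thus $\tilde f_{\hat m}$ satisfies the bound of [6, Theorem 4.1], with the two improvements announced in the introduction. Passing to matrix norms still loses powers of $m$, and the optimal rates require Theorem 4.1 itself.

**Corollary 4.3.** *Fix $\kappa\ge\kappa_0$. For all $s,L>0$, $r\ge1$, $d>1$ and $n,n_0\ge3$,*

$$\sup_{f\in W^s(L),\ g\in\mathcal G_r(d)}\mathbb E\|\tilde f_{\hat m}-f\|^2\le C(s,L,r,d,\kappa)\,\Psi(n,n_0).$$

## 5. CONCLUDING REMARKS

Theorem 3.3 answers the question of lower bounds raised in [6], for the noise classes (3.1). Corollary 4.3 shows that adaptation to both the signal and the noise costs only a constant factor.

The oracle inequality also applies to supersmooth noise and to noise whose Laplace transform has zeros, but we make no claim of minimax optimality in those cases. We have not optimized $\kappa_0$, and an implementation would require a calibration of $\kappa$.

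## 6. PROOFS

### 6.1. Preliminary Lemmas

In this subsection all constants are numerical. Let $\mathbf J$ be the matrix that reverses the order of the coordinates. Every square Toeplitz matrix satisfies $\mathbf A^\top=\mathbf J\mathbf A\mathbf J$. Hence, for a random Toeplitz matrix,

$$\|\mathbb E\mathbf A^\top\mathbf A\|_{\rm op}=\|\mathbb E\mathbf A\mathbf A^\top\|_{\rm op}, \tag{6.1}$$

and likewise for sample averages.

**Lemma 6.1.** *Let $m\le N$, and let $\xi_1,\dots,\xi_k$ be i.i.d. vectors in $\mathbb R^m$ with $|\xi_1|\le b$. Put $\bar\xi=k^{-1}\sum\xi_i$, $\mathbf S=\mathbb E\xi_1^{\otimes2}$, $\bar{\mathbf S}=k^{-1}\sum\xi_i^{\otimes2}$ and $Q(\mathbf S)=q(\mathbf S)/k+\ell^2b^2/k^2$. With probability at least $1-CN^{-3}$,*

$$|\bar\xi-\mathbb E\xi_1|^2\le CQ(\mathbf S),\qquad C^{-1}Q(\mathbf S)\le Q(\bar{\mathbf S})\le CQ(\mathbf S).$$

*The same holds for $m\times m$ Toeplitz matrices $\xi_i$, with $\|\cdot\|_{\rm op}$ in place of $|\cdot|$ and $\ell\|\cdot\|_{\rm op}$ in place of $q$.*

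*Proof.* In both cases $0\preceq\xi_i^{\otimes2}\preceq b^2\mathbf I$ and $\mathbb E(\xi_i^{\otimes2}-\mathbf S)^2\preceq b^2\mathbf S$. By Theorem 7.1, outside an event of probability at most $2mN^{-4}$,

$$\|\bar{\mathbf S}-\mathbf S\|_{\rm op}\le C\sqrt{\ell b^2\|\mathbf S\|_{\rm op}/k}+C\ell b^2/k\le\tfrac12\|\mathbf S\|_{\rm op}+C'\ell b^2/k.$$

For vectors, the same argument applied to the scalars $|\xi_i|^2$ gives $|\operatorname{tr}\bar{\mathbf S}-\operatorname{tr}\mathbf S|\le\frac12\operatorname{tr}\mathbf S+C'\ell b^2/k$. These inequalities imply the comparison of $Q(\bar{\mathbf S})$ with $Q(\mathbf S)$.

For vectors, the bound on $\bar\xi$ follows from Theorem 7.2 with $x=3\ell$, since $\mathbb E|\bar\xi-\mathbb E\xi_1|\le\sqrt{\operatorname{tr}\mathbf S/k}$. For matrices, it follows from Theorem 7.1, whose variance parameter is at most $k\|\mathbf S\|_{\rm op}$ by (6.1). □

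We now omit the index $m$ from matrices and vectors. For a lower triangular Toeplitz matrix $\mathbf A$ and $\mathbf v\in\mathbb R^m$, define nonnegative numbers $\alpha,\beta,\gamma$ by

$$\begin{aligned}
\alpha(\mathbf A)^2&=\frac1n\,q\big(\widehat{\mathbb E}(\mathbf A\boldsymbol\varphi(Z))^{\otimes2}\big)+\frac{\ell^2}{n^2}|\mathbf A\boldsymbol\varphi(0)|^2,\\
\beta(\mathbf A,\mathbf v)^2&=\frac1{n_0}\,q\big(\widehat{\mathbb E}(\mathbf A\mathbf K(Y)\mathbf v)^{\otimes2}\big)+\frac{\ell^2}{n_0^2}|\mathbf A\mathbf v|^2,\\
\gamma(\mathbf A)^2&=\frac{\ell}{n_0}\big\|\widehat{\mathbb E}(\mathbf A\mathbf K(Y))^{\otimes2}\big\|_{\rm op}+\frac{\ell^2}{n_0^2}\|\mathbf A\|_{\rm op}^2.
\end{aligned}$$

Thus $\widehat{\operatorname{pen}}(m)=\alpha(\widehat{\mathbf G}^{-1})^2+\beta(\widehat{\mathbf G}^{-1},\hat{\mathbf a})^2$ and $\hat\delta(m)=\gamma(\widehat{\mathbf G}^{-1})^2$. We need two deterministic properties.

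**(P1)** Replacing $\mathbf A$ by $\mathbf B\mathbf A$ multiplies each of $\alpha,\beta,\gamma$ by at most $\|\mathbf B\|_{\rm op}$.

**(P2)** $|\beta(\mathbf A,\mathbf v)-\beta(\mathbf A,\mathbf v')|\le\sqrt2\,\gamma(\mathbf A)\,|\mathbf v-\mathbf v'|$.

The first is immediate. For the second, $q(\mathbf M^{\otimes2})^{1/2}=(\|\mathbf M\|_{\rm F}^2+\ell\|\mathbf M\|_{\rm op}^2)^{1/2}$ is a norm in $\mathbf M$. Applying it to the matrix with columns $\mathbf A\mathbf K(Y'_j)\mathbf v$ shows that $\beta(\mathbf A,\cdot)$ is a seminorm. Then $q\le2\ell\operatorname{tr}$ and (6.1) give $\beta(\mathbf A,\mathbf v)^2\le2\gamma(\mathbf A)^2|\mathbf v|^2$.

Put $\mathbf R=\mathbf G^{-1}\widehat{\mathbf G}$ and $\boldsymbol\Delta=\hat{\mathbf a}-\mathbf a$. Then

$$\mathbf R\boldsymbol\Delta=(\widehat{\mathbb E}-\mathbb E)\big[\mathbf G^{-1}\boldsymbol\varphi(Z)\big]-(\widehat{\mathbb E}-\mathbb E)\big[\mathbf G^{-1}\mathbf K(Y)\mathbf a\big]. \tag{6.2}$$

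**Lemma 6.2.** *There are $C_0\ge1$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CN^{-2}$ on which, for all $1\le m\le N$,*

$$\|\mathbf R-\mathbf I\|_{\rm op}\le C_0\,\gamma(\mathbf G^{-1})\le C_0^2\sqrt{\delta(m)}, \tag{6.3}$$

$$|\mathbf R\boldsymbol\Delta|\le C_0\big\{\alpha(\mathbf G^{-1})+\beta(\mathbf G^{-1},\mathbf a)\big\}\le C_0^2\sqrt{\operatorname{pen}(m)}. \tag{6.4}$$

*Proof.* Since $\mathbf G^{-1}$ commutes with $\mathbf K(x)$, (2.3) gives, for all $x\ge0$,

$$|\mathbf G^{-1}\boldsymbol\varphi(x)|\le b_{1,m},\qquad|\mathbf G^{-1}\mathbf K(x)\mathbf a|\le b_{2,m},\qquad\|\mathbf G^{-1}\mathbf K(x)\|_{\rm op}\le\|\mathbf G^{-1}\|_{\rm op}.$$

Apply Lemma 6.1 to the families $\mathbf G^{-1}\boldsymbol\varphi(Z_i)$, $\mathbf G^{-1}\mathbf K(Y'_j)\mathbf a$ and $\mathbf G^{-1}\mathbf K(Y'_j)$. Then use (6.2) and a union bound over $m$. □

On $\mathcal E^c$ we use only the truncation of the coefficients. For all $m,m'\le N$,

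$$\|\tilde f_{m'}-f\|^2\le\|f-f_N\|^2+8N\le\|f-f_m\|^2+8N. \tag{6.5}$$

### 6.2. Proofs for Section 3

From now on, the constants in $\lesssim$ and $\asymp$ depend only on $s,L,r,d$.

**Proof of Proposition 3.1.** Take $c=1/(4C_0^4)$. On $\mathcal E$, (6.3) gives $\|\mathbf R^{-1}\|_{\rm op}\le2$, so $\|\tilde f_m-f\|^2\le\|f-f_m\|^2+4|\mathbf R\boldsymbol\Delta|^2$. The two terms in (6.2) are independent and centered. Hence $\mathbb E|\mathbf R\boldsymbol\Delta|^2\le\operatorname{tr}\boldsymbol\Sigma_{1,m}/n+\operatorname{tr}\boldsymbol\Sigma_{2,m}/n_0$. On $\mathcal E^c$, use (6.5). □

**Proof of Proposition 3.2.** Put $\sigma=s\wedge\frac12$. For $x,y\ge1$,

$$x^{1-s}\le\Lambda(x)\le2x^{1-\sigma},\qquad \Lambda(xy)=\Lambda(x)+x^{1-s}(\Lambda(y)-1)\le\Lambda(x)\Lambda(y). \tag{6.6}$$

*Step 1: a circle of integration.* Let $\rho=1-1/(2m)$, so that $\rho^{-m}\le2$. Write $\oint$ for integration against the uniform probability measure on the circle $|z|=\rho$. By Parseval's identity,

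$$|[\phi]_m|^2\le4\oint|\phi|^2. \tag{6.7}$$

On this circle, set $t=|1+p|=2/|1-z|$. Then $1\le t\le4m$ and $t\lesssim1/|\arg z|$. Consequently, for $x>0$ and each fixed $b>1$,

$$\oint\mathbf 1_{t\ge x}\lesssim x^{-1},\qquad \oint t^b\,\mathbf 1_{t\le x}\lesssim x^{b-1}. \tag{6.8}$$

Furthermore, $2\operatorname{Re}p=(1-\rho^2)t^2/2\ge t^2/(4m)$. Assumption (3.1) therefore yields the key estimate

$$\frac{\mathbb E|e^{-pY}|^2}{|G(p)|^2}=\frac{G(2\operatorname{Re}p)}{|G(p)|^2}\lesssim w:=(t^2\wedge m)^r. \tag{6.9}$$

For a unit vector $\mathbf v$, let $v(z)=\sum_{k<m}v_kz^k$. Then $\oint|v|^2\le1$ and $\mathbf G^{-1}\mathbf K(y)\mathbf v=[v\,e^{-yp}/G(p)]_m$. Taking $y=0$ in (6.7) gives $\|\mathbf G^{-1}\|_{\rm op}\lesssim m^r$. Taking $y=Y$ and using (6.9) and (6.1) gives $\|\mathbf U_m\|_{\rm op}\lesssim m^r$.

*Step 2: bounds on the signal.* Let $A(z)=\sum_ka_k(f)z^k$. Since $\sum_k(k+1)^sa_k(f)^2\lesssim1$, the Cauchy–Schwarz inequality gives

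$$|A(z)|^2\lesssim\sum_k(k+1)^{-s}|z|^{2k}\lesssim\Lambda\big(1/(1-|z|)\big).$$

For the last inequality, split the sum at $k=1/(1-|z|)$ and use (6.6). We apply this bound on the circle, and also, through (2.2), at $z=(u-1)/(u+1)$. This gives

$$\max_{|z|=\rho}|A|^2\lesssim\Lambda(m),\qquad F(u)\lesssim u^{-(1+\sigma)/2}\quad(u\ge1). \tag{6.10}$$

For $x\ge1$, the part of $A$ with $k<x$ has squared modulus $\lesssim\Lambda(x)$. The remaining part has mean square at most $Lx^{-s}\le L\Lambda(x)/x$ on the circle. By (6.8),

$$\oint|A|^2\,\mathbf 1_{t\ge x}\lesssim\Lambda(x)/x. \tag{6.11}$$

*Step 3: the traces.* Define

$$\phi_1=\frac{1+p}{\sqrt2\,G(p)},\quad\mu_1=h,\qquad\qquad\phi_2=\frac{A}{G(p)},\quad\mu_2=g.$$

With $\xi_i(x)=[\phi_ie^{-xp}]_m$, we have $\boldsymbol\Sigma_{i,m}=\int\xi_i(x)^{\otimes2}\mu_i(x)\,dx$ and $b_{i,m}=|\xi_i(0)|$. By (6.6)–(6.8) and (6.10),

$$b_{1,m}^2\lesssim\oint t^{2r+2}\lesssim V_1(m)^2,\qquad b_{2,m}^2\lesssim\Lambda(m)\oint t^{2r}\lesssim\Lambda(m)m^{2r-1}\le V_2(m)^2.$$

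For $j\in\mathbb Z$, let $\mathcal C_j$ be the part of the circle where $2^j\le t/\sqrt m<2^{j+1}$. We claim that

$$\oint_{\mathcal C_j}t^2F(2\operatorname{Re}p)\,w\lesssim2^{-\sigma|j|}V_1(m),\qquad\oint_{\mathcal C_j}|A|^2w\lesssim2^{-\sigma|j|}V_2(m). \tag{6.12}$$

If $j\le0$, then $w\lesssim4^{jr}m^r$ and $F(2\operatorname{Re}p)\le1$ on $\mathcal C_j$. By (6.8), the first integral is $\lesssim2^{j(2r+1)}V_1(m)$. By (6.11) with $x=1\vee2^j\sqrt m$, the second is $\lesssim2^{j(2r-1)}V_2(m)$.

If $j\ge1$, then $w=m^r$ and $2\operatorname{Re}p\ge4^{j-1}$ on $\mathcal C_j$. By (6.8) and (6.10), the first integral is $\lesssim2^j2^{-j(1+\sigma)}V_1(m)$. By (6.11) and (6.6), the second is $\lesssim2^{-j}\Lambda(2^j)V_2(m)$. This proves (6.12).

Since $\mathcal Lh=FG$, we deduce from (6.9) and (6.12) that

$$\oint_{\mathcal C_j}|\phi_i|^2\,\mathcal L\mu_i(2\operatorname{Re}p)\lesssim2^{-\sigma|j|}V_i(m),\qquad i=1,2. \tag{6.13}$$

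Summing over $j$ and using (6.7) gives $\operatorname{tr}\boldsymbol\Sigma_{i,m}\lesssim V_i(m)$.

*Step 4: the operator norms.* For a unit vector $\mathbf v$, put $\check v(z)=\sum_{k<m}v_kz^{-k}$. Then $\oint|\check v|^2\le4$, and Cauchy's formula gives $\mathbf v^\top\xi_i(x)=\oint\phi_i\check v\,e^{-xp}$.

Fix an integer $J\ge0$. Write this integral as $I_-(x)+I_+(x)$, where $I_-$ is taken over $\mathcal C_-=\bigcup_{j<J}\mathcal C_j$ and $I_+$ over the rest of the circle. By the Cauchy–Schwarz inequality and (6.13),

$$\int|I_+|^2\mu_i\lesssim2^{-\sigma J}V_i(m).$$

For $I_-$, expand the square, integrate in $x$, and apply the Cauchy–Schwarz inequality on the product of two circles. With primes referring to the second variable,

$$\Big(\int|I_-|^2\mu_i\Big)^2\le16\oint_{\mathcal C_-}\oint_{\mathcal C_-}|\phi_i(z)|^2|\phi_i(z')|^2\,|\mathcal L\mu_i(\bar p+p')|^2. \tag{6.14}$$

For fixed $z$, identity (2.2) applied to $x\mapsto e^{-\bar px}\mu_i(x)$ shows that

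$$\oint t'^2\,|\mathcal L\mu_i(\bar p+p')|^2\le2\|\mu_i\|^2\lesssim1.$$

Here $\|h\|\le\|g\|\lesssim1$ by (3.1) and Plancherel's theorem. The kernel $|\mathcal L\mu_i(\bar p+p')|$ is symmetric, and

$$2|\phi_i(z)|^2|\phi_i(z')|^2\le|\phi_i(z)|^4\,t'^2/t^2+|\phi_i(z')|^4\,t^2/t'^2.$$

Hence the right side of (6.14) is $\lesssim\oint_{\mathcal C_-}|\phi_i|^4t^{-2}$.

For $i=1$, (6.8) bounds this integral by a constant times

$$(2^J\sqrt m)^{4r+1}=2^{(4r+1)J}m^{-1/2}V_1(m)^2.$$

For $i=2$, we have $t^{4r-2}\le2^{4rJ}m^{r-1}w$ on $\mathcal C_-$. By (6.10), (6.12) and (6.6), the integral is

$$\lesssim2^{4rJ}m^{r-1}\Lambda(m)V_2(m)\le2^{4rJ}\frac{\Lambda(\sqrt m)}{\sqrt m}V_2(m)^2\lesssim2^{4rJ}m^{-\sigma/2}V_2(m)^2.$$

In both cases,

$$\|\boldsymbol\Sigma_{i,m}\|_{\rm op}\lesssim\big(2^{(2r+1/2)J}m^{-\sigma/4}+2^{-\sigma J}\big)V_i(m).$$

Choosing $2^J\asymp m^{\sigma/(8r+4)}$ gives the result with $\eta=\sigma^2/(8r+4)$. □

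**Proof of Theorem 3.3, upper bound.** Let $m_*\ge1$ be the largest integer such that $m_*^sV_1(m_*)\le n$ and $m_*^sV_2(m_*)\le n_0$. The function $\Lambda(x)$ has order $x^{1-s}$, $1+\log x$ or $1$ according as $s<1$, $s=1$ or $s>1$. Therefore

$$N^{-1}\le m_*^{-s}\asymp\Psi(n,n_0).$$

By (6.6), $m_*^r\le m_*^{s/2}V_2(m_*)\le n_0m_*^{-s/2}$. Together with $V_1(m_*)\le n$, this gives $m_*\le N$. Since $V_2\le V_1$, maximality gives $N<(m_*+1)^{s+r+1/2}$. Using Proposition 3.2, we obtain

$$\ell\lesssim\log(m_*+1),\qquad\delta(m_*)\lesssim\ell m_*^{-s/2}+\ell^2m_*^{-s}\longrightarrow0\quad\text{as }N\to\infty. \tag{6.15}$$

For large $N$, Propositions 3.1 and 3.2 now give $\mathbb E\|\tilde f_{m_*}-f\|^2\lesssim m_*^{-s}$. For bounded $N$ the zero estimator suffices, since $\|f\|^2\le2+L$ and $\Psi\gtrsim1$. □

**Proof of Theorem 3.3, lower bound.** For the term in $n_0$ we use pairs $(f,g)$ having the same convolution, an idea of Neumann [12] also used in [9]. The argument of [9] compares two pairs, whereas we construct exponentially many. Below, $D$ is a large integer and $\varepsilon\in(0,1]$. The implicit constants depend on neither.

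*Step 1: a base density.* Let

$$\chi(x)=\Lambda(D)^{-1/2}\int_1^D\lambda^{-s}e^{-\lambda x}\,d\lambda.$$

Then $\int\chi\le1/s$, and $\chi(0)\gtrsim\Lambda(D)^{1/2}$ for $D\ge2$. By (2.2), the $k$th Laguerre coefficient of $e^{-\lambda x}$ is $\frac{\sqrt2}{\lambda+1}\big(\frac{\lambda-1}{\lambda+1}\big)^k$. For $\lambda\ge1$ it lies in $[0,\sqrt2\lambda^{-1}e^{-2k/\lambda}]$. Thus, for $k\ge1$,

$$0\le a_k(\chi)\le\sqrt2\,\Lambda(D)^{-1/2}e^{-k/D}\int_0^\infty\lambda^{-s-1}e^{-k/\lambda}\,d\lambda\lesssim\Lambda(D)^{-1/2}k^{-s}e^{-k/D}.$$

It follows that $\sum k^sa_k(\chi)^2\lesssim1$. Since $e^{-x}=\varphi_0(x)/\sqrt2$, we can fix $c_0=c_0(s,L)>0$ such that

$$f_\circ=\Big(1-c_0\int\chi\Big)e^{-x}+c_0\chi$$

belongs to $W^s(L/4)$, with $1-c_0\int\chi\ge\frac12$.

Its Laplace transform is $F_\circ(p)=\int(\lambda+p)^{-1}\nu(d\lambda)$, where $\nu$ is a positive measure on $[1,D]$ of mass $f_\circ(0)$. For fixed $p$ with $\operatorname{Re}p>-1$, the numbers $(\lambda+p)^{-1}$ all lie in one quadrant. Writing $\zeta=(p+1)/D$, we conclude that

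$$|F_\circ(p)|\gtrsim\frac{\Lambda(D)^{1/2}}{D(1+|\zeta|)},\qquad\operatorname{Re}p>-1. \tag{6.16}$$

As base noise we take $g_\circ(x)=x^{r-1}e^{-x}/\Gamma(r)$, with transform $G_\circ(p)=(1+p)^{-r}$. On $[1,\infty)$, both $g_\circ$ and $h_\circ=f_\circ\star g_\circ$ are $\gtrsim e^{-x}$.

*Step 2: a set of signs.* For $\theta\in\{-1,1\}^D$, let $P_\theta(z)=\sum_{j=0}^{D-1}\theta_jz^j$. For large $D$, at least half of all $\theta$ satisfy the Salem–Zygmund bound [14]

$$\max_{|z|\le1}|P_\theta(z)|\lesssim\sqrt{D\log D}. \tag{6.17}$$

Indeed, for uniform $\theta$, Hoeffding's inequality gives $|P_\theta|\le\sqrt{12D\log D}$ at all $D^2$-th roots of unity with probability at least $1-4/D$. We then use $|P'_\theta|\le D^2$ and the maximum principle.

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Let $\Theta$ be a maximal $D/4$-separated set of signs satisfying (6.17). Then $\log|\Theta|\ge D/16$ for large $D$.

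*Step 3: perturbations of the signal.* Fix a nonzero real $\omega\in C_c^\infty(0,1)$ whose moments of orders $0,\dots,\lceil r\rceil-1$ vanish. Then $|\mathcal L\omega(\zeta)|\lesssim|\zeta|^r(1+|\zeta|)^{-r-4}$ for $\operatorname{Re}\zeta\ge0$. Define

$$u_\theta(x)=\varepsilon D^{-s-1}\frac{d}{dx}\Big\{e^{-x}\sum_{j=0}^{D-1}\theta_j\,\omega\big(D(x-1)-j\big)\Big\},\qquad f_\theta=f_\circ+u_\theta.$$

The function $u_\theta$ is supported in $[1,2]$ and has integral zero. For each fixed $k$, $\|u_\theta^{(k)}\|_\infty\lesssim\varepsilon D^{k-s}$.

Let $j_0=\lceil s/2\rceil$. Applying the differential operator of (2.1) $j_0$ times and integrating by parts, we get $\sum_kk^{2j_0}a_k(u_\theta)^2\lesssim\varepsilon^2D^{4j_0-2s}$. Since $k^s\le D^{2s}+D^{2s-4j_0}k^{2j_0}$, it follows that $\sum_kk^sa_k(u_\theta)^2\lesssim\varepsilon^2$. For small $\varepsilon$, $f_\theta$ is therefore a density in $W^s(L)$.

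The summands of $u_\theta$ have disjoint supports, and $\|\omega'-\omega/D\|\ge\|\omega'\|$. Hence

$$\|f_\theta-f_{\theta'}\|^2\gtrsim\varepsilon^2D^{-2s}\qquad\text{for distinct }\theta,\theta'\in\Theta. \tag{6.18}$$

A direct computation gives $\mathcal Lu_\theta(p)=\varepsilon D^{-s-2}p\,e^{-(p+1)}\mathcal L\omega(\zeta)P_\theta(e^{-\zeta})$. Put

$$B_\theta(p)=(1+|\zeta|)^{-2}\,|P_\theta(e^{-\zeta})|\,e^{-\operatorname{Re}(p+1)}.$$

Since $|p|\le D(1+|\zeta|)$, we have

$$|\mathcal Lu_\theta(p)|\lesssim\varepsilon D^{-s-1}\frac{|\zeta|^r}{(1+|\zeta|)^{r+1}}B_\theta(p),\qquad\operatorname{Re}p>-1. \tag{6.19}$$

*Step 4: an inversion bound.* Suppose that $\Phi$ is analytic in $\operatorname{Re}p>-1$, real on the real axis, and satisfies $|\Phi|\le MB_\theta$. We claim that $\Phi=\mathcal Lv$ for a real function $v$ supported in $[1,\infty)$, with

$$|v(x)|\lesssim MD^{3/2}e^{-x},\qquad\int v(x)^2e^{2x}\,dx\lesssim M^2D^2. \tag{6.20}$$

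Set $v(x)=(2\pi)^{-1}\int e^{(c+iy)x}\Phi(c+iy)\,dy$. By Cauchy's theorem, this does not depend on $c>-1$. The mean of $|P_\theta(e^{-\zeta})|^2$ over each period of $\operatorname{Im}\zeta$ is at most $D$. Summing over periods gives

$$\int|\Phi(c+iy)|\,dy\lesssim MD^{3/2}e^{-c-1},\qquad\int|\Phi(c+iy)|^2\,dy\lesssim M^2D^2.$$

Letting $c\to\infty$ shows that $v=0$ on $(-\infty,1)$. Letting $c\downarrow-1$, and using Plancherel's theorem for the second bound, gives (6.20). Fourier inversion gives $\mathcal Lv=\Phi$.

*Step 5: the term in $n$.* Consider the pairs $(f_\theta,g_\circ)$, $\theta\in\Theta$, and let $h_\theta=f_\theta\star g_\circ$. By (6.19), Step 4 applies to $\Phi=G_\circ\mathcal Lu_\theta$ with $M\asymp\varepsilon D^{-s-r-1}$. Therefore

$$\int\frac{(h_\theta-h_\circ)^2}{h_\circ}\lesssim\varepsilon^2D^{-2s-2r}.$$

Take $D\asymp n^{1/(2s+2r+1)}$, larger than a suitable constant. The Kullback–Leibler divergence between the laws of the data under $(f_\theta,g_\circ)$ and $(f_\circ,g_\circ)$ is then $\lesssim\varepsilon^2D$. For a small fixed $\varepsilon$, Theorem 7.3 and (6.18) give a lower bound of order $D^{-2s}\asymp n^{-2s/(2s+2r+1)}$.

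*Step 6: the term in $n_0$.* Let $E_\theta=\mathcal Lu_\theta/F_\circ$. By (6.16) and (6.19), it is analytic in $\operatorname{Re}p>-1$, and

$$|E_\theta|\lesssim\varepsilon D^{-s}\Lambda(D)^{-1/2}\Big(\frac{|\zeta|}{1+|\zeta|}\Big)^rB_\theta.$$

By (6.17) and $\Lambda(D)\ge D^{1-s}$, we have $\sup|E_\theta|\lesssim D^{-s/2}\sqrt{\log D}$, which tends to zero uniformly over $\Theta$. For large $D$, Step 4 thus applies to

$$\Phi=-\frac{G_\circ E_\theta}{1+E_\theta},\qquad M\asymp\varepsilon D^{-s-r}\Lambda(D)^{-1/2}.$$

Let $v_\theta$ be the resulting function, and put $g_\theta=g_\circ+v_\theta$.

Since $MD^{3/2}\lesssim D^{1-r-s/2}\to0$, (6.20) shows that $g_\theta\ge0$ for large $D$. Also $\int v_\theta=\Phi(0)=0$, so $g_\theta$ is a density. Its transform is $G_\circ/(1+E_\theta)$, so $g_\theta\in\mathcal G_r(d)$ for large $D$. As $\mathcal Lf_\theta=F_\circ(1+E_\theta)$,

$$f_\theta\star g_\theta=h_\circ\qquad\text{for all }\theta\in\Theta.$$

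Only the auxiliary sample distinguishes the pairs $(f_\theta,g_\theta)$. By (6.20), the divergence from the law of the data under $(f_\circ,g_\circ)$ is at most

$$n_0\int\frac{v_\theta^2}{g_\circ}\lesssim\frac{\varepsilon^2n_0D^{2-2s-2r}}{\Lambda(D)}.$$

Choose $D$, larger than a suitable constant, with $D^{2s+2r-1}\Lambda(D)\asymp n_0$. The divergence is then $\lesssim\varepsilon^2D$. For a small fixed $\varepsilon$, Theorem 7.3 and (6.18) give a lower bound of order $D^{-2s}\asymp\psi_{s,r}(n_0)$. Together with Step 5, this proves the theorem. □

### 6.3. Proof of Theorem 4.1

Take $\kappa_0=288C_0^2$. We work on the event $\mathcal E$ and write $e_m=\|\hat f_m-f_m\|=|\boldsymbol\Delta|$. The conclusions of Steps 1 and 2 are trivial for $m=0$.

*Step 1: the empirical penalty bounds the error.* Let $m\in\widehat{\mathcal M}$. Since $\mathbf G^{-1}=\mathbf R\widehat{\mathbf G}^{-1}$, (6.3) and (P1) give

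$$\|\mathbf R-\mathbf I\|_{\rm op}\le C_0\kappa^{-1/2}\|\mathbf R\|_{\rm op}\le\tfrac13\|\mathbf R\|_{\rm op}.$$

Consequently $\|\mathbf R\|_{\rm op}\le\frac32$, $\|\mathbf R-\mathbf I\|_{\rm op}\le\frac12$ and $\|\mathbf R^{-1}\|_{\rm op}\le2$. By (6.4), (P1) and (P2),

$$e_m\le3C_0\big\{\alpha(\widehat{\mathbf G}^{-1})+\beta(\widehat{\mathbf G}^{-1},\mathbf a)\big\}\le3C_0\sqrt{2\,\widehat{\operatorname{pen}}(m)}+3C_0\sqrt{2/\kappa}\;e_m.$$

The last coefficient is less than $\frac12$. Therefore

$$e_m^2\le72C_0^2\,\widehat{\operatorname{pen}}(m)\le\tfrac14\kappa\,\widehat{\operatorname{pen}}(m),\qquad m\in\widehat{\mathcal M}. \tag{6.21}$$

*Step 2: comparison of the penalties.* Let $m\in\mathcal M$. By (6.3), $\|\mathbf R-\mathbf I\|_{\rm op}\le C_0^2/\kappa\le\frac12$, so $\|\mathbf R^{-1}\|_{\rm op}\le2$. Since $\widehat{\mathbf G}^{-1}=\mathbf R^{-1}\mathbf G^{-1}$, (P1) gives $\gamma(\widehat{\mathbf G}^{-1})\le2C_0/\kappa\le\kappa^{-1/2}$. Thus $m\in\widehat{\mathcal M}$.

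By (6.4), $e_m\le2C_0^2\sqrt{\operatorname{pen}(m)}$. Using (P2), (P1) and (6.4) again,

$$\sqrt{\widehat{\operatorname{pen}}(m)}\le2\big\{\alpha(\mathbf G^{-1})+\beta(\mathbf G^{-1},\mathbf a)\big\}+\sqrt{2/\kappa}\;e_m\le3C_0\sqrt{\operatorname{pen}(m)}. \tag{6.22}$$

*Step 3: selection.* Fix $m\in\mathcal M$ and write $\Pi(m)=\kappa\,\widehat{\operatorname{pen}}(m)$.

If $\hat m\le m$, the definition of $\hat m$ gives $\|\hat f_m-\hat f_{\hat m}\|^2=\|\hat f_m\|^2-\|\hat f_{\hat m}\|^2\le\Pi(m)$. By (6.21),

$$\|\hat f_{\hat m}-f\|^2=\|f-f_m\|^2+\|\hat f_{\hat m}-f_m\|^2\le\|f-f_m\|^2+\tfrac94\Pi(m).$$

If $\hat m>m$, then (6.21) and the definition of $\hat m$ give

$$4e_{\hat m}^2\le\Pi(\hat m)\le\Pi(m)+\|\hat f_{\hat m}-\hat f_m\|^2\le\Pi(m)+2\|f_{\hat m}-f_m\|^2+2e_{\hat m}^2.$$

Hence $e_{\hat m}^2\le\frac12\Pi(m)+\|f_{\hat m}-f_m\|^2$, and

$$\|\hat f_{\hat m}-f\|^2=\|f-f_{\hat m}\|^2+e_{\hat m}^2\le\|f-f_m\|^2+\tfrac12\Pi(m).$$

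In both cases, (6.22) yields $\|\tilde f_{\hat m}-f\|^2\le\|f-f_m\|^2+\kappa^2\operatorname{pen}(m)$ on $\mathcal E$. On $\mathcal E^c$ we use (6.5), together with $8N\,\mathbb P(\mathcal E^c)\le C/N$. □

**Proof of Corollary 4.2.** By orthonormality, $\mathbb E\boldsymbol\varphi(Z)^{\otimes2}\preceq\|h\|_\infty\mathbf I$. Hence

$$\operatorname{tr}\boldsymbol\Sigma_{1,m}\le\tau_m\|\mathbf G^{-1}\|_{\rm op}^2\wedge\|h\|_\infty\|\mathbf G^{-1}\|_{\rm F}^2,\qquad\|\boldsymbol\Sigma_{1,m}\|_{\rm op}\le\|h\|_\infty\|\mathbf G^{-1}\|_{\rm op}^2.$$

Moreover, $b_{1,m}^2\le2m\|\mathbf G^{-1}\|_{\rm op}^2$ and $\operatorname{tr}\boldsymbol\Sigma_{2,m}\le b_{2,m}^2\le\|f_m\|^2\|\mathbf G^{-1}\|_{\rm op}^2$. Since $1\le\ell\le n_0$, Theorem 4.1 gives the claim for $m\in\mathcal M$.

If $m\notin\mathcal M$, then $\kappa^{-2}<\delta(m)\le2\ell\|\mathbf G^{-1}\|_{\rm op}^2/n_0$. We then apply Theorem 4.1 with the model $0$ and note that

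$$\|f\|^2=\|f-f_m\|^2+\|f_m\|^2\le\|f-f_m\|^2+2\kappa^2\ell\,\|\mathbf G^{-1}\|_{\rm op}^2\|f_m\|^2/n_0.\qquad\square$$

**Proof of Corollary 4.3.** By (6.15), $m_*\in\mathcal M$ once $N$ exceeds a constant depending on $s,L,r,d,\kappa$. Proposition 3.2, the definition of $m_*$ and (6.15) give

$$\operatorname{pen}(m_*)\lesssim m_*^{-s}\big(1+\ell m_*^{-\eta}+\ell^2m_*^{-s}\big)\lesssim m_*^{-s}\asymp\Psi(n,n_0).$$

The squared bias and $1/N$ are also $\lesssim m_*^{-s}$, so Theorem 4.1 gives the result. For bounded $N$, apply it with the model $0$. □

## 7. AUXILIARY RESULTS

**Theorem 7.1** (Matrix Bernstein inequality [16, Theorem 6.1.1]). *Let $\mathbf X_i$ be finitely many independent centered $m\times m$ matrices with $\|\mathbf X_i\|_{\rm op}\le B$. Put $v=\|\sum\mathbb E\mathbf X_i\mathbf X_i^\top\|_{\rm op}\vee\|\sum\mathbb E\mathbf X_i^\top\mathbf X_i\|_{\rm op}$. For $x>0$,*

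$$\mathbb P\Big(\Big\|\sum_i\mathbf X_i\Big\|_{\rm op}\ge x\Big)\le2m\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).$$

**Theorem 7.2** (Talagrand's inequality in the form of Bousquet [1], applied to linear functionals). *Let $\xi_1,\dots,\xi_k$ be i.i.d. centered vectors with $|\xi_1|\le B$. Put $S=|\sum\xi_i|$ and $v=k\|\mathbb E\xi_1^{\otimes2}\|_{\rm op}+2B\,\mathbb ES$. For $x>0$,*

$$\mathbb P\big(S>\mathbb ES+\sqrt{2vx}+Bx/3\big)\le e^{-x}.$$

**Theorem 7.3** (Fano's inequality, see [17, Chapter 2]). *Let $\mathbb Q$ and $(\mathbb P_\theta)_{\theta\in\Theta}$ be probability measures, with $2\le|\Theta|<\infty$. Suppose that $\|f_\theta-f_{\theta'}\|\ge2a$ for $\theta\ne\theta'$. Every estimator $T$ satisfies*

$$\max_\theta\mathbb E_\theta\|T-f_\theta\|^2\ge a^2\Big(1-\frac{\max_\theta\mathrm{KL}(\mathbb P_\theta,\mathbb Q)+\log2}{\log|\Theta|}\Big).$$
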